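# Training Sigmoid Networks Can Take a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent in a suitable Finsler structure makes the gradient of a multilayer sigmoid network small at a polynomial rate, with no bound assumed on the weights. We ask what can be promised about the empirical error itself. For every network and training set, the error approaches its limit at least as fast as the reciprocal of some iterated logarithm. Our main result is that iterated logarithms are unavoidable. For every hidden width and every depth $K\ge3$ there is a training set on which a fully connected network can reach any error $\epsilon>0$, but only with weights as large as a tower of $K-2$ exponentials in a power of $1/\epsilon$. This happens in a region without critical points, where gradient descent does converge to zero error. We also give one set of eight rational examples on which a narrow network of large depth $K$ has optimal error $\Theta(K^{-2})$, and coming within a factor of two requires a weight as large as a tower of height $\lfloor K/6\rfloor$. The weight bounds are unconditional and do not depend on the training algorithm.

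## 1 Introduction

Neural networks are trained by following a gradient for as long as the error keeps falling, and a theory of training should say how long that is. The standard analysis does not apply, because the second derivative of the error is unbounded. Flynn [12] overcame this for multilayer networks with bounded activations by letting the norm vary with the weights. He obtained a bound of $O(\epsilon^{-2})$ steps for reaching a gradient of size $\epsilon$ in the local norm. Mu and Klabjan [17] have since obtained a polynomial bound in a fixed norm, with an exponent depending on depth. Both results concern the gradient. For the error, the usual tool is the Łojasiewicz inequality [2], which needs the weights to stay bounded. Sigmoid networks need not have optimal weights [18], and their gradient flows can diverge [15].

This paper treats the error without a boundedness assumption. We first prove a rate for every sigmoid network, of the form $1/\log\cdots\log n$. We then show that the number of logarithms must grow with the depth, at every width. The obstruction is the size of the weights: each layer can force the next to use weights exponentially larger than its own. So no algorithm that outputs numerical weights can train fully connected sigmoid networks to near-optimal error in a time bounded by a fixed tower of exponentials. This is true even with eight examples and inverse polynomial accuracy.

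Earlier lower bounds are of different kinds. Hardness results such as [20, 1, 7] rely on complexity assumptions. Shamir [19] proved an unconditional bound, exponential in the depth, for gradient descent on linear networks of width one. Hankala et al. [13] related exact training on general graphs of units to the existential theory of the reals with exponentiation, in which a tower can be written down as a system of equations. Here the networks are fully connected, every weight is free, and only an approximate fit is required. The main task is to exclude every other way of fitting the data. Proofs are in the appendix.

## 2 Finsler Gradient Descent

Let $W$ be a finite-dimensional parameter space with a norm $\|\cdot\|$, and use the same symbol for the dual norm. Let $\rho$ be a duality map, so that $\|\rho(\ell)\|=1$ and $\ell(\rho(\ell))=\|\ell\|$. We write $|w|$ for the largest absolute entry of $w$, and $\exp^{(j)}$, $\log^{(j)}$ for $j$-fold iterates. *Definable* means definable, with real parameters, in the real exponential field. This structure is o-minimal [21], and we use the basic facts about such structures from [8].

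**Assumption 2.1.** *The function $f:W\to[0,F]$ is $C^2$ and definable, and there are $B>0$, $q\ge0$ with $\|D^jf(w)\|\le B(1+\|w\|)^{jq}$ for $j=1,2$.*

**Definition 2.2.** Fix $L\ge4^qB$. Gradient descent in the Finsler structure $\|u\|_w=\sqrt L\,(1+\|w\|)^q\|u\|$ is the iteration
$$w(n+1)=w(n)-\frac{\|Df(w(n))\|}{L(1+\|w(n)\|)^{2q}}\;\rho\big(Df(w(n))\big).\tag{1}$$

Part (i) below is the kind of estimate found in [12, 17]. Part (ii) combines theorems of D'Acunto [5] and of van den Dries and Miller [9]. It adds a rate to a statement known for gradient flows [15].

**Theorem 2.3.** *Let Assumption 2.1 hold. There are a finite set $\mathcal V\subset\mathbb R$ and an integer $h$, depending only on $f$, such that from every starting point:*

*(i) $\min_{i<n}\|Df(w(i))\|=O(n^{-1/(2q+2)})$;*

*(ii) $f(w(n))$ decreases to some $f_\infty\in\mathcal V$, and $f(w(n))-f_\infty\le 1/\log^{(h)}n$ for all large $n$.*

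## 3 Application to Multilayer Sigmoid Networks

Let $\sigma(z)=1/(1+e^{-z})$, applied entrywise. A network with layer sizes $n_0,\dots,n_K$ computes
$$x^0=y,\qquad z^k=A_kx^{k-1}+b_k,\qquad x^k=\sigma(z^k)\qquad(1\le k\le K).$$
Its parameter is $w=(w_1,\dots,w_K)$ with $w_k=(A_k,b_k)$. It is *bias-free* if the $b_k$ are fixed at zero, which is the model of [12]. We write $H=K-1$ for the number of hidden layers. The empirical error is
$$f(w)=\frac1m\sum_{i=1}^m\|x^K(w;y_i)-t_i\|_2^2 .$$
All inputs and targets below have entries in $[-1,1]$. Results for networks with biases transfer to $\tanh$ by an affine change of weights and targets.

By induction on $k$, the $j$th derivative of $x^k$ in $w$ is $O((1+\|w\|)^{j(k-1)})$. So Assumption 2.1 holds with $q=K-1$, and Theorem 2.3 applies to every network and training set. With one hidden layer, of any width, convergence to zero error is much faster than that theorem suggests.

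**Proposition 3.1.** *Let $K=2$ and let all target entries lie in $(0,1)$. If $f(w(n))\to0$ under (1), then $f(w(n))=O(n^{-c})$ for some $c>0$.*

Each further layer can cost a logarithm. Let
$$R(\epsilon)=\inf\{|w|:f(w)\le\epsilon\}.$$

**Theorem 3.2.** *Let $K\ge3$, and take either of these architectures:*

*(a) $n_0=d+1$, $n_1=\dots=n_{K-1}=d$ and $n_K=2d$, for any $d\ge1$;*

*(b) bias-free, with $n_0=2$ and $n_1=\dots=n_K=1$.*

*There are a finite training set and constants $0<c<C$ such that $\inf f=0$ and, for all small $\epsilon>0$,*
$$\exp^{(K-2)}(\epsilon^{-c})\le R(\epsilon)\le\exp^{(K-2)}(\epsilon^{-C}).$$

**Corollary 3.3.** *For these training sets there are $c,C,\epsilon_0>0$ with the following properties.*

*(i) Every sequence whose weights grow at most polynomially in $n$ has $f(w(n))\ge(\log^{(K-2)}n)^{-C}$ for all large $n$.*

*(ii) The nonempty open set $\{f<\epsilon_0\}$ contains no critical point, and from each of its points iteration (1) drives $f$ to zero.*

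*(iii) In case (b), those iterates satisfy $f(w(n))\le(\log^{(K-2)}n)^{-c}$ for all large $n$.*

Part (i) covers every method with steps of bounded length, including (1) and the layer-wise algorithm of [12]. By (iii), the number of logarithms is exact in the model of that paper.

We now describe the training sets. Let
$$E_0(x)=x,\qquad E_{j+1}=1-e^{-E_j},\qquad T(s)=\big(\sigma(1-E_H(s_i))\big)_{i\le d}.$$
For a suitable finite $S\subset[0,1]^d$, the examples in case (a) are
$$(s,1)\mapsto(T(s),\mathbf 1),\qquad -(s,1)\mapsto(\mathbf 1,T(s))\qquad(s\in S).$$
In case (b) they are $(s,1)\mapsto T(s)$, with $d=1$.

A sigmoid imitates an exponential only in its tails. In case (a), the two groups of examples must sit in opposite tails of every hidden unit. If they sit near $\pm M$, the next layer needs a weight near $e^M$ to recover the signal. That weight moves the groups about $e^M$ apart, and the process repeats.

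To show that there is no alternative, we use coordinates that remain finite in the tails. Call a network with biases *square* if $n_0=\dots=n_K=d$. With input $s$, put
$$o_k=z^k(0),\qquad u^k=z^k-o_k,\qquad\theta_k=\sigma(o_k),\qquad\phi_\theta(u)=\frac{e^u-1}{1-\theta+\theta e^u}.$$
Since $\sigma(o+u)-\sigma(o)=\sigma'(o)\phi_{\sigma(o)}(u)$, we have
$$u^1=\Lambda_1s,\qquad u^{k+1}=\Lambda_{k+1}\phi_{\theta_k}(u^k),\tag{2}$$
where $\Lambda_1=A_1$ and $\Lambda_{k+1}=A_{k+1}\operatorname{diag}(\sigma'(o_k))$. The output $\sigma(o_K+u^K)$ is analytic in
$$\vartheta=(\Lambda_1,\dots,\Lambda_K,\theta_1,\dots,\theta_H,o_K),$$
including where entries of $\theta_k$ equal $0$ or $1$.

Call $\vartheta$ *standard* if it computes $T$ and each hidden layer $k$ has a permutation $\pi$ such that, for every unit $i$,
$$(u^k_i,\theta_{k,i})=\big(E_{k-1}(s_{\pi(i)}),\,1\big)\quad\text{or}\quad\big(-E_{k-1}(s_{\pi(i)}),\,0\big).$$
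There are finitely many standard parameters, and their $\Lambda_k$ are signed permutation matrices.

**Proposition 3.4.** *There are a finite $S\subset[0,1]^d$ and $c>0$ such that, for all small $\epsilon$, every square network within $\epsilon$ of $T$ on $S$ has $\vartheta$ within $\epsilon^c$ of a standard parameter.*

This can be compared with Fefferman's theorem [11] that a generic network is determined by the function it computes. Proposition 3.4 must also control approximations whose weights diverge.

## 4 An Explicit Example

The constants in Theorem 3.2 depend on the depth. The next result is uniform in the depth. Take $n_0=n_K=2$ and $n_1=\dots=n_{K-1}=1$, with biases. Put
$$y_i=(i/3,\,1)\quad(i=0,1,2,3),\qquad t=(t_0,t_1,t_2,t_3)=\left(\tfrac1{33},\tfrac12,\tfrac89,\tfrac{32}{33}\right).$$
The eight examples are $y_i\mapsto(t_i,0)$ and $-y_i\mapsto(0,t_i)$.

**Theorem 4.1.** *For this training set $\inf f=\Theta(K^{-2})$. For all large $K$, every $w$ with $f(w)\le2\inf f$ satisfies*
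$$|w|\ge\exp^{(\lfloor K/6\rfloor)}(1).\tag{3}$$

**Corollary 4.2.** *There is an absolute $c>0$ such that, for all large $K$, the targets can be changed by $O(1/K)$ so that zero error is attained, while every $w$ with $f(w)\le cK^{-2}$ satisfies (3).*

Even in floating point, writing such a weight takes a number of digits that is a tower of height $\lfloor K/6\rfloor-O(1)$.

The proof is elementary. It uses the expansion of cross-ratios by maps of negative Schwarzian derivative, a tool from one-dimensional dynamics [6]. Each group of four examples asks for a Möbius map, which preserves cross-ratios. A good approximation must spread the work for each group over more than half of the layers. Many layers then work on both groups, and these layers exponentiate the separation between the groups.

## 5 Discussion

A non-asymptotic guarantee for the gradient of a sigmoid network says very little about its error. In one run of (1), the smallest gradient seen can decay polynomially while the error decays like a power of $1/\log^{(K-2)}n$. Changing the metric or the step sizes cannot repair this, since no smaller weights achieve the error.

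The results have limits. They are worst-case statements for a prescribed architecture, and a larger network may fit the same data with small weights. They do not exclude symbolic descriptions of the weights. The bound that is uniform in depth is proved only for hidden width one. Finally, we have no explicit upper bound on the integer $h$ in Theorem 2.3, and we do not know whether it can be bounded in terms of depth alone.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. We use the Łojasiewicz inequalities [4] in the following form. If $g_1,g_2$ are continuous and subanalytic on a compact subanalytic set, and $g_2$ vanishes wherever $g_1$ does, then $|g_1|\ge c|g_2|^N$ for some $N$. If $g$ is analytic, then $\|Dg\|\ge c|g|$ near any zero of $g$.

### A. Upper bounds

**Proof of Theorem 2.3.** Write $f_n=f(w(n))$, $g_n=\|Df(w(n))\|$ and $N_n=1+\|w(n)\|$. Each step has length at most $1$, so the second derivative along it is at most $LN_n^{2q}$. Taylor's theorem gives
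$$f_n-f_{n+1}\ge\tfrac12g_n\|w(n+1)-w(n)\|=\frac{g_n^2}{2LN_n^{2q}}.\tag{4}$$
Fix $n_0$ and $0<\gamma\le1$. If $g_i\ge\gamma$ for $n_0\le i<n$, then (4) gives $N_i\le N_{n_0}+2F/\gamma$ in this range, and then
$$n\le C\gamma^{-2q-2}.\tag{5}$$
This proves (i).

Let $\mathcal V$ be the set of limits of $f(w_j)$ along sequences with $(1+\|w_j\|)\|Df(w_j)\|\to0$. These are the critical and asymptotic critical values, and a definable $C^1$ function has finitely many [5]. Since $f$ is bounded, there is a definable $\mu:(0,\infty)\to(0,1]$ with
$$(1+\|w\|)\|Df(w)\|\ge\mu(s)\quad\text{whenever }\operatorname{dist}(f(w),\mathcal V)\ge s .$$
Indeed, take the infimum in Euclidean norms, rescale it, and truncate at $1$. Every definable function is eventually bounded by an iterate of $\exp$ [9]. So $1/\mu(s)\le\exp^{(h_0)}(1/s)$ for some $h_0$ and all small $s$.

Suppose $\operatorname{dist}(f_i,\mathcal V)\ge s$ for $n_0\le i<n$. By (4), $f_i-f_{i+1}\ge\frac12\mu(s)\log(N_{i+1}/N_i)$. Hence $N_i\le N_{n_0}e^{2F/\mu(s)}$ and $g_i\ge\mu(s)e^{-2F/\mu(s)}/N_{n_0}$. By (5), $n\le e^{C/\mu(s)}$.

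It follows that $f_\infty\in\mathcal V$. Choose $n_0$ beyond which $f_\infty$ is the point of $\mathcal V$ nearest to $f_i$. If $s=f_n-f_\infty$ is positive and $n$ is large, we obtain $n\le\exp^{(h_0+2)}(1/s)$. This is (ii). ∎

**Proof of Proposition 3.1.** On a low sublevel set the entries of $z^2$ lie in a fixed compact interval. Take as coordinates the exponentials of the entries of $w_1$, together with the entries of $w_2$. On this set, $f$ and its partial derivatives in $w$ are then definable from restricted analytic functions and real powers. That structure is o-minimal, and each of its nonzero germs $g$ at $0^+$ satisfies $g\sim as^\alpha$ and $sg'/g\to\alpha$ for some $a\neq 0$ and $\alpha$ [16].

We claim that $(1+|w_2|)\|Df\|\ge cf$ when $f$ is small. Otherwise definable choice in that structure gives a curve $w(s)$ on which $0<f\to0$ and $(1+|w_2|)\|Df\|=o(f)$. Along it $s|w'(s)|\le C(1+|w_2|)$, so $s\frac d{ds}f(w(s))=o(f)$. But $f(w(s))$ has a positive exponent $\alpha$, a contradiction.

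We may assume all $f_n>0$. By (4), for large $n$,
$$\log\frac{f_n}{f_{n+1}}\ge\frac{f_n-f_{n+1}}{f_n}\ge c\log\frac{N_{n+1}}{N_n}.$$
So $N_n\le f_n^{-C}$, and hence $g_n\ge f_n^{C}$, for large $n$. Apply (5) with $\gamma=f_n^C$. ∎

### B. Proof of Proposition 3.4

The target involves $dH$ independent exponentials, and there are exactly $dH$ hidden units. We show that a unit which degenerates in the limit cannot contribute one.

We use two algebraic results.

* **Ax's theorem** [3]. If $g_1,\dots,g_r$ are analytic functions of $s\in\mathbb R^d$ that vanish at $0$ and are linearly independent over $\mathbb Q$, then $\mathbb R(s,g,e^g)$ has transcendence degree at least $r+d$ over $\mathbb R$. (Ax's bound for $\mathbb R(g,e^g)$ is $r$ plus the Jacobian rank. Apply it after adjoining the functions $c_is_i$, with generic real $c_i$.)
* **The dimension inequality** [10]. In an extension of valued fields, the transcendence degree of the residue extension plus the rational rank of the quotient of value groups is at most the transcendence degree of the extension.

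**Step 1: the sample.** The sets $\{s\in[0,1]^d:|x^K(w;s)-T(s)|>\epsilon\}$, indexed by $(w,\epsilon)$, form a definable family, so they have finite VC dimension [8]. By [14] there is a finite $S$ meeting every one of them that has measure at least $1/2$.

We will prove the following claim.

> Along any definable curve $w(\tau)$, $\tau\to\infty$, whose error on $S$ tends to zero, $\vartheta$ converges to a standard parameter.

By definable choice, the claim implies that the distance from $\vartheta$ to the standard parameters tends to zero uniformly with the error. Every $\vartheta$ with all $\theta_{k,i}\in(0,1)$ comes from a network. So, by continuity, the squared error on $S$ vanishes only at standard parameters, even when $\theta_{k,i}\in[0,1]$ is allowed. The Łojasiewicz inequality on a compact neighborhood of those parameters then gives the proposition.

Fix such a curve. Pointwise limits in $\tau$ exist by o-minimality. By the choice of $S$ and Fatou's lemma, $x^K\to T$ on a set of measure at least $1/2$. This set is definable, so it contains an open box $U$. On $U$ we have $z^K_i\to1-E_H(s_i)$.

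After shrinking $U$, the derivatives in $s$ up to order $H$ also converge to those of the limit. To see this, let $g(s,\tau)$ be definable, smooth in $s$, and tend to $0$ on $U$. The definable set where $\partial_ig\not\to0$ is covered by the closed sets
$$\{s:\pm\partial_ig(s,\tau)\ge1/j\text{ for all }\tau\ge j\},\qquad j\in\mathbb N.$$
Each has empty interior in $U$ by the mean value theorem. By Baire's theorem and definability, $\partial_ig\to0$ on a smaller box. Repeat this finitely many times.

**Step 2: counting exponentials.** Choose an ultrafilter of definable subsets of $U$ all of whose members have interior. This is possible because the definable sets without interior form a proper ideal. Say that a property holds *generically* if it holds on a member.

Identify two definable functions $g(s,\tau)$ if, for generic $s$, they agree for all large $\tau$. This gives a field. The elements with generically finite limit $\bar g(s)=\lim_\tau g(s,\tau)$ form a valuation ring, with residue map $g\mapsto\bar g$. We say that $g$ has *order one* if $\bar g$ is generically finite and nonzero. Analytic functions on $\mathbb R^d$ that agree generically are identical.

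Let $\mathcal H$ be the subfield of functions of $\tau$ alone. Number the hidden units $1,\dots,dH$, layer by layer. Write $u_r$ and $\theta_r$ for the quantities of unit $r$, and put
$$X_r=e^{u_r},\qquad L_r=\mathcal H(s,X_1,\dots,X_r).$$
Let $\bar L_r$ be the residue field of $L_r$.

Suppose the entries of $\zeta=(s,X_1,\dots,X_r)$ have finite, algebraically independent limits. Then any nonzero polynomial in $\zeta$ over $\mathcal H$, divided by its largest coefficient, has order one. Consequently $L_r$ has the same value group as $\mathcal H$, and $\bar L_r=\mathbb R(\bar\zeta)$. We call these facts the *Gauss property*. In particular $\bar L_0=\mathbb R(s)$.

Put $Y_j=1-E_j=e^{-E_{j-1}}$ for $1\le j\le H$. As $x\to-\infty$, each of $|x|,Y_1,\dots,Y_H$ outgrows all powers of the preceding one, so $x,Y_1,\dots,Y_H$ are algebraically independent. Define $g_H=Y_H$ and $g_{j-1}=g_j'/g_j$. We have $(\log Y_j)'=-Y_1\cdots Y_{j-1}$. L'Hôpital's rule, whose limits exist by o-minimality, gives $\log|g_j|\sim\log Y_j$ for $j=H,\dots,1$. So $x,g_1,\dots,g_H$ are also algebraically independent.

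Let $\mathcal D$ be the field generated over $\mathbb R$ by $s$ and the derivatives of the $E_H(s_i)$ of orders $0,\dots,H$. It lies in
$$\mathcal M=\mathbb R\big(s,\;Y_j(s_i):j\le H,\ i\le d\big),$$
and both fields have transcendence degree $d+dH$.

By (2), $z^K$ and its derivatives in $s$ lie in $L_{dH}$. Step 1 therefore gives $\mathcal D\subseteq\bar L_{dH}$. By the dimension inequality, each of the $dH$ extensions $\bar L_r/\bar L_{r-1}$ has transcendence degree at most one. Hence
$$\bar L_r/\bar L_{r-1}\text{ is transcendental for every }r.\tag{6}$$

**Step 3: no unit degenerates.** All $\theta_r$ converge in $[0,1]$. We prove by induction on $r$ that the row of $\Lambda$ feeding unit $r$ converges, and that $s,\bar X_1,\dots,\bar X_r$ are algebraically independent.

Assume this for $r-1$, and let $\zeta=(s,X_1,\dots,X_{r-1})$. Call the functions
$$s_i\quad(i\le d),\qquad\psi_j=\frac{X_j-1}{1-\theta_j+\theta_jX_j}\quad(j<r)$$
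*features*. Their limits are nonconstant Möbius functions of distinct entries of $\bar\zeta$. So these limits, together with $1$, are linearly independent.

By (2), $u_r$ is an $\mathcal H$-linear combination of features. It is nonzero by (6). Write $u_r=\gamma v$, where $\gamma$ is the largest absolute coefficient. Then $\bar v$ is analytic and nonconstant.

Suppose $\gamma\to\infty$. If $X_r^p/a$ had order one for some integer $p\ge1$ and $a\in\mathcal H$, then $p\gamma v-\log|a|$ would have a finite limit on an open set of $s$. Subtracting its values at two points where $\bar v$ differs gives a contradiction. So $X_r$ increases the rational rank of the value group, and the dimension inequality contradicts (6). Thus $\gamma$ is bounded and the row converges.

Suppose next that $\bar X_r$ is algebraic over $\bar L_{r-1}$. By Ax's theorem, $\bar u_1,\dots,\bar u_r$ are linearly dependent over $\mathbb Q$. The first $r-1$ are independent, because their exponentials are algebraically independent. So there are integers $p_j$, with $p_r\ne0$, such that $h=\sum_{j\le r}p_ju_j$ has limit $0$. The field $L_r$ is algebraic over $L_{r-1}(e^h)$. We contradict (6) by showing that the latter field has residue field $\bar L_{r-1}$.

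This is clear if $h=0$. Otherwise write $h=\gamma v$ as above, where now $\gamma\to0^+$. Let $P(\zeta,Y)$ be a polynomial over $\mathcal H$ whose largest absolute coefficient is $1$.

Temporarily regard the entries of $\zeta$ as independent real variables in $\Omega=[1,2]^{d+r-1}$, and consider
$$J=\int_\Omega P\big(\zeta,e^{\gamma v(\zeta)}\big)^2\,d\zeta .$$
For a fixed degree of $P$, this is an analytic function of the normalized coefficients of $P$ and $v$, of the $\theta_j\in[0,1]$, and of $\gamma\in[0,1]$. These parameters range over a compact semialgebraic set. The exponential of a nonconstant rational function is transcendental over $\mathbb R(\zeta)$, so $J$ can vanish only when $\gamma=0$. Therefore $J\ge c\gamma^{2N}$ for some integer $N$.

Let $Q$ be the Taylor polynomial of $\exp$ of degree $N$. Then
$$P(\zeta,e^{\gamma v})=P(\zeta,Q(\gamma v))+O(\gamma^{N+1}).$$
This holds uniformly on $\Omega$, and also at $\zeta=\zeta(s,\tau)$ for each fixed $s$.

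The rational function $P(\zeta,Q(\gamma v))$ has as denominator a product of powers of the $1-\theta_j+\theta_jX_j$. These factors lie in $[1,2]$ on $\Omega$, and they have order one along the curve. The bound on $J$ thus forces some coefficient of the numerator to have size at least $c\gamma^N$. By the Gauss property,
$$\frac{P(\zeta,e^{h})}{P(\zeta,Q(h))}\to1\quad\text{generically}.$$
So every nonzero element of $L_{r-1}(e^h)$ is an element of $L_{r-1}$ times an element with limit $1$. The residue fields agree, and the induction is complete.

Finally, $z^K$ converges on $U$, and the limits of the features are linearly independent together with $1$. So $\Lambda_K$ and $o_K$ converge as well. Thus $\vartheta$ has a limit, which computes $T$ everywhere by analyticity.

**Step 4: identifying the limit.** The field $\bar L_{dH}$ is algebraic over $\mathcal D\subseteq\mathcal M$. Fix a hidden unit. Apply Ax's theorem to its $\bar u$ and the $dH$ functions $E_j(s_i)$, $0\le j<H$. It shows that $\bar u$ is a rational linear combination of those functions. So some positive integer power of $\bar X$ is a Laurent monomial in the $Y_j(s_i)$.

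Let $V$ be the real span of the $E_j(s_i)$, $0\le j\le H$. All entries of $\bar u^1,\dots,\bar u^K$ lie in $V$. Differentiating (2) at $s=0$ gives $\bar\Lambda_K\cdots\bar\Lambda_1=-I$, so each $\bar\Lambda_k$ is invertible. Hence the unit's $\bar\psi$ lies in $V$, and is a nonconstant affine function of the independent variables $s_i,Y_j(s_i)$.

Now
$$\bar X=\frac ab,\qquad a=1+(1-\bar\theta)\bar\psi,\qquad b=1-\bar\theta\bar\psi,\qquad\bar\theta a+(1-\bar\theta)b=1 .$$
The polynomials $a,b$ are coprime. By unique factorization, each is a constant or a multiple of a single $Y_j(s_i)$. The last identity prevents both from being nonconstant, so $\bar\theta\in\{0,1\}$. Evaluating at $s=0$ fixes the multiple, and we get
$$(\bar u,\bar\theta,\bar\psi)=\big(E_{j-1}(s_i),\,1,\,E_j(s_i)\big)\quad\text{or}\quad\big(-E_{j-1}(s_i),\,0,\,-E_j(s_i)\big).$$
The entries of $\bar u^1$ are a basis of the linear forms. Those of $\bar u^{k+1}$ are a basis of the span of the $\bar\psi$ in layer $k$. By induction, in layer $k$ we have $j=k$, and $i$ runs through a permutation. The limit is standard. ∎

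### C. Proofs of Theorem 3.2 and Corollary 3.3

**Lower bound in case (a).** Restrict the network to inputs $(s,1)$ and the first $d$ outputs. Then restrict it to inputs $-(s,1)$ and the last $d$ outputs. This gives two square networks, which we mark $+$ and $-$. If $f(w)\le\epsilon$, both are within $\epsilon^c$ of standard parameters.

We have $\Lambda_1^-=-\Lambda_1^+$. For $2\le k\le H$, the matrices $\Lambda_k^\pm$ differ by positive column scalings, so they are near the same signed permutation. The Jacobian of $u^k$ at $0$ is $\Lambda_k\cdots\Lambda_1$. So every hidden unit has opposite signs in the two standard parameters, and every entry of $\theta_k^+-\theta_k^-$ has absolute value at least $1/2$.

Put $M_k=\max(|o_k^+|,|o_k^-|)$. For $k<H$ and either sign,
$$o_{k+1}^+-o_{k+1}^-=A_{k+1}(\theta_k^+-\theta_k^-)=\Lambda^\pm_{k+1}\operatorname{diag}\big(\sigma'(o_k^\pm)\big)^{-1}(\theta_k^+-\theta_k^-).$$
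We have $|\Lambda^\pm_{k+1}v|\ge|v|/2$ and $1/\sigma'(o)\ge e^{|o|}$. These give the second and third of the inequalities
$$e^{M_1}\ge\epsilon^{-c},\qquad M_{k+1}\ge\tfrac18e^{M_k}\quad(k<H),\qquad|A_K|\ge\tfrac12e^{M_H}.\tag{7}$$
The first holds because the entries of $\theta_1^\pm$ are within a power of $\epsilon$ of $0$ or $1$. For small $\epsilon$, (7) implies $M_{k+1}/2\ge e^{M_k/2}$, and so $|w|\ge\exp^{(H-1)}(\epsilon^{-c/2})$.

**Upper bound in case (a).** Use $d$ parallel copies of one chain. On input $(s,y_{d+1})$, set
$$z^1=s+My_{d+1}\mathbf 1,\qquad z^{k+1}=\frac{\sigma(z^k)-1/2}{\sigma'(o_k)}\quad(k<H),$$
where $o_1=M$ and $o_{k+1}=\sinh o_k$. These layers are odd in the input. Let the two groups of outputs have pre-activations $1-(\sigma(\pm z^H)-\sigma(o_H))/\sigma'(o_H)$.

By (2), the outputs with target $T(s)$ have error $O(e^{-M})$. The other outputs have pre-activation at least $e^M/2$, so their error is smaller still. Also $|w|\le\exp^{(H-1)}(e^{2M})$ for large $M$. Take $M=\log(1/\epsilon)$.

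**Case (b).** The constant input gives the first layer a bias, so Proposition 3.4 applies. The absence of other biases means that
$$o_{k+1}=A_{k+1}\theta_k=\Lambda_{k+1}(1+e^{o_k}).\tag{8}$$
As $f\to0$ we have $|\Lambda_k|\to1$, $o_K\to1$, and $|o_k|\to\infty$ for $k\le H$. By (8), this forces $o_k\to+\infty$ for $k<H$ and $o_H\to-\infty$. So (7) holds with $M_k=|o_k|$, which gives the lower bound. It also follows that $\Lambda\to\Lambda^*=(1,\dots,1,-1,1)$.

For the upper bound take $\Lambda=\Lambda^*$ and $o_1=M$, and define the other $o_k$ by (8). The estimates are as in case (a). ∎

**Proof of Corollary 3.3.** Part (i) follows from the lower bound on $R$, which also shows that $f>0$ everywhere. For (ii), take $\epsilon_0$ below every positive element of $\mathcal V$ and apply Theorem 2.3. For (iii), by Theorem 2.3(i) and monotonicity of the error, it suffices to show that
$$\|Df(w)\|\ge1/\exp^{(K-2)}\big(f(w)^{-C}\big)\quad\text{when }f(w)\text{ is small}.\tag{9}$$

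Use the coordinates $v=(\xi,\Lambda)$ with $\xi=1-\theta_1$. Let $\beta$ be the distance from $v$ to $v^*=(0,\Lambda^*)$, so that $\beta\to0$ as $f\to0$. By (8) and induction, $|o_k|\ge c/\xi$ and $|D_vo_k|\le Co_k^2$ for $2\le k\le H$.

Let $G(v)$ be the error obtained by setting $\theta_2=\dots=\theta_{H-1}=1$, $\theta_H=0$ and $o_K=\Lambda_K$. Then $f-G$ and $D_v(f-G)$ are $O(e^{-c/\xi})$. The function $G$ is analytic, and $v^*$ is an isolated zero of it in $\{\xi\ge0\}$. So $f\le C\beta$, and for some $N\ge 1$,
$$|D_vf|\ge c\beta^N,\qquad|D_\Lambda G(0,\Lambda)|\ge c|\Lambda-\Lambda^*|^N .$$

If $\xi\ge\beta^{N+1}$, then (9) follows from the first bound, because $|\partial w/\partial v|\le\exp^{(K-2)}(C/\xi)$.

If $\xi<\beta^{N+1}$, vary $\Lambda$ at unit speed while holding $A_K=\Lambda_K/\sigma'(o_H)$ fixed. Since $(\log\sigma')'(o_H)$ is near $1$, the speed of $o_H$ is bounded. Solving (8) backwards shows that $o_{H-1},\dots,o_1$ have bounded speed. So do the remaining weights, $A_1=(\Lambda_1,o_1)$ and $A_{k+1}=o_{k+1}(1+e^{-o_k})$ for $k<H$. The speed of $\xi$ is $O(\xi)$. The derivative of $f$ along these directions is therefore $D_\Lambda G(0,\Lambda)+O(\xi)$. Hence $\|Df\|\ge c\beta^N$, which implies (9). ∎

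### D. Proofs of Theorem 4.1 and Corollary 4.2

All asymptotics are for $H\to\infty$.

**Step 1: one layer.** For a quadruple $z_0<z_1<z_2<z_3$ with gaps $2a,2b,2c$, define
$$r=\log\frac ac,\qquad\chi=\frac{b(a+b+c)}{ac},\qquad\ell=a+2b+c,\qquad\tau=\tanh\frac{z_0}2 .$$
The pair $(r,\chi)$ is invariant under increasing affine maps, and determines the quadruple up to such a map. Let $r',\chi'$ be the values after applying $\sigma$.

Let $\omega(x)=\log(\sinh x/x)$. This function is convex, with $0\le\omega(x)\le x^2/6$ and $\omega(x)=x^2/6+O(x^4)$. Also $\omega(x)\ge x/2$ for $x\ge5$. The identity
$$\sigma(u)-\sigma(v)=\frac{\sinh((u-v)/2)}{2\cosh(u/2)\cosh(v/2)}$$
gives
$$r'-r=\omega(a)-\omega(c)+\int_{z_0/2}^{z_2/2}\!\tanh+\int_{z_1/2}^{z_3/2}\!\tanh,\qquad\text{so}\quad|r'-r-\tau\ell|\le2\ell^2.\tag{10}$$
The same identity, with superadditivity of $\omega$, gives
$$\log(\chi'/\chi)=\omega(b)+\omega(a+b+c)-\omega(a)-\omega(c)\ge2\omega(b).\tag{11}$$
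Expanding at zero,
$$\log(\chi'/\chi)=\tfrac13(a+b)(b+c)+O(\ell^4)\le\ell^2/12+O(\ell^4).\tag{12}$$

Suppose that $\chi\ge3$ and $|r|\le1.45$. Then $\min(a,c)\le b$, so $\ell\le8b$. By (11), $\ell$ is small whenever $\log(\chi'/\chi)$ is small. Moreover $\chi\ge3$ says that $4ac\le(a+b)(b+c)$, so
$$\ell^2=4(a+b)(b+c)+4ac\sinh^2(r/2)\le4.63\,(a+b)(b+c).$$
Under these two conditions, therefore,
$$\log(\chi'/\chi)\ge\ell^2/14\quad\text{whenever the left side is sufficiently small}.\tag{13}$$

**Step 2: a good network.** Equally spaced points have $(r,\chi)=(0,3)$. The quadruple $\sigma^{-1}(t)=(-5,0,3,5)\log2$ has $\chi=3$ and $r=r_*:=\log(5/2)=0.916\ldots$.

For $x\in\mathbb R^4$ near $t$, let $\Delta(x)=\log(\chi(\sigma^{-1}(x))/3)$. Its gradient $g$ at $t$ is nonzero. For small $\delta$, let $x(\delta)$ be the point near $t$ on the line $t+\mathbb Rg$ at which $\Delta=\delta$. Put $\delta_*=r_*^2/(12H)$.

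For $\ell\in[0.9/H,\,1/H]$, define the hidden layers by
$$z^1(y)=(3\ell/2,\ H)\cdot y,\qquad z^{k+1}=A_{k+1}\big(\sigma(z^k)-\tfrac12\big).$$
Here $A_{k+1}>0$ is chosen so that the quadruple $(z^k(y_i))_i$ has the same $\ell$ in every layer. Then $A_{k+1}\ge e^{z^k(y_0)}$, and by induction $z^k(y_0)\ge H$. By (10) and (12), the quadruple $(\sigma(z^H(y_i)))_i$ has
$$r=H\ell+O(1/H),\qquad0<\delta:=\log(\chi/3)\le H\ell^2/12+O(H^{-3}).$$

The quadruple $\sigma^{-1}(x(\delta))$ has the same $\chi$, and has $r=r_*+O(1/H)$. By the intermediate value theorem, the two values of $r$ agree for some $\ell$. For that $\ell$ we have $\delta\le(1+o(1))\delta_*$.

We can now choose $\alpha\ge e^H$ and $\alpha_0$ so that the pre-activation $\alpha(\sigma(z^H)-\frac12)+\alpha_0$ produces the outputs $x(\delta)$ on the $y_i$. Use it for the first output, and replace $\alpha$ by $-\alpha$ for the second. The hidden pre-activations are odd, so the second output produces $x(\delta)$ on the $-y_i$. The outputs with target $0$ have pre-activation at most $O(1)-e^H/2$. Hence
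$$\inf f\le(1+o(1))\frac{\delta_*^2}{4\|g\|_2^2}.\tag{14}$$

**Step 3: many layers serve both groups.** Let $f(w)\le2\inf f$. The first outputs on the $y_i$ form a vector $x^+$, and the second outputs on the $-y_i$ form a vector $x^-$. Both are within $O(1/H)$ of $t$, so no hidden layer is constant on the $y_i$.

Using $\sigma(-z)=1-\sigma(z)$, change signs so that each hidden $z^k(y_i)$ increases with $i$. This leaves every $|A_k|$ unchanged. Then
$$(z^k(y_i))_i\qquad\text{and}\qquad(-z^k(-y_i))_i\qquad(1\le k\le H),$$
followed by $\sigma^{-1}(x^+)$ and $\sigma^{-1}(x^-)$ respectively, are two chains of $H+1$ quadruples. Each chain starts equally spaced. Each later quadruple is an increasing affine image of $\sigma$ applied to the preceding one.

By (11), $\chi\ge3$ throughout, and $\delta_\pm=\Delta(x^\pm)$ are positive. Since $\delta_\pm\le(1+o(1))\|g\|_2\|x^\pm-t\|_2$, we get from (14) that
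$$\delta_+^2+\delta_-^2\le(8+o(1))\|g\|_2^2\,f(w)\le(4+o(1))\,\delta_*^2 .\tag{15}$$

Take either chain, with its values $r_k,\ell_k,\tau_k$ and $\delta$. We have $r_1=0$ and $r_{H+1}=r_*+o(1)$. Let $p$ be the first index with $r_p<-1.45$ or $r_p\ge r_{H+1}$. By (13) and (10),
$$\sum_{k<p}\ell_k^2\le14\delta,\qquad r_p=\sum_{k<p}\tau_k\ell_k+o(1).$$
By Cauchy–Schwarz and (15),
$$\sum_{k<p}\ell_k\le\sqrt{14H\delta}\le r_*\sqrt{7/3}+o(1)<1.41 .$$
So $r_p<-1.45$ is impossible, and $\sum_{k<p}\tau_k\ell_k\ge r_*-o(1)$. In particular $14H\delta\ge r_*^2-o(1)$. With (14) and (15), this proves $\inf f=\Theta(H^{-2})$. (The argument applies to every $w$ with error at most twice the bound in (14), so it also rules out $\inf f=0$.)

Put $\kappa=10^{-3}$. Call a layer $k<p$ *active* for the chain if $\tau_k\ge\kappa$ and $\ell_k\ge\kappa/H$. The other layers contribute at most $2.41\kappa$ to $\sum_{k<p}\tau_k\ell_k$. So the $\ell_k$ of the active layers sum to at least $r_*-3\kappa$. By Cauchy–Schwarz there are at least $(r_*-3\kappa)^2/(14\delta)$ active layers.

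By (15), the counts for the two chains add up to at least
$$\frac{(r_*-3\kappa)^2}{14}\cdot\frac{2\sqrt2}{\sqrt{\delta_+^2+\delta_-^2}}\ \ge\ \left(\frac{12\sqrt2}{14}\Big(1-\frac{3\kappa}{r_*}\Big)^2-o(1)\right)H\ >\ 1.2\,H .$$
Thus at least $H/5$ layers are active for both chains. Call these layers *shared*.

**Step 4: the tower.** In a shared layer, $z^k(y_0)\ge2\kappa$ and $z^k(-y_0)\le-2\kappa$. Consecutive hidden layers are related by increasing maps, so in every hidden layer
$$z^k(-y_3)<z^k(-y_0)<z^k(y_0)<z^k(y_3).$$
From now on let $a_k,b_k,c_k,\chi_k$ refer to this quadruple. By (11), $\chi_{k+1}\ge e^{2\omega(b_k)}\chi_k$.

In a shared layer $b_k\ge2\kappa$, and $a_k,c_k$ lie in $[\kappa/(2H),\,1]$. So $\chi_k\ge4\kappa^2$ at the first shared layer, and each shared layer multiplies $\chi$ by at least the constant $e^{2\omega(2\kappa)}>1$. After $O(\log H)$ of them, $\chi_k\ge H^8$.

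In each later shared layer,
$$(b_k+1)^2\ge b_k(a_k+b_k+c_k)=\chi_ka_kc_k\ge\frac{\kappa^2\chi_k}{4H^2}.$$
For large $H$ this gives $b_k\ge4\chi_k^{1/4}\ge5$. Hence $\chi_{k+1}\ge e^{b_k}$, and
$$\chi_{k+1}^{1/4}\ge\exp\big(\chi_k^{1/4}\big).$$
This happens at least $H/5-O(\log H)$ times. At the last shared layer, $2b_k=z^k(y_0)-z^k(-y_0)\le|A_k|$, because $\sigma$ takes values in $(0,1)$. This proves (3). ∎

**Proof of Corollary 4.2.** Choose $w^\circ$ with $f(w^\circ)\le1.1\inf f$, and use its outputs as the new targets. They differ from the old ones by $O(1/K)$. If the new error of $w$ is at most $0.1\inf f$, the triangle inequality gives
$$f(w)\le(\sqrt{1.1}+\sqrt{0.1})^2\inf f<2\inf f .$$
Apply Theorem 4.1. ∎
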